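# NEARLY LINEAR-TIME SOLUTIONS TO ROBUST LEAST-SQUARES PROBLEMS WITH TOEPLITZ AND HANKEL STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares problems whose data depend affinely on a perturbation vector of bounded Euclidean norm. El Ghaoui and Lebret showed that the worst-case residual can be minimized in polynomial time by semidefinite programming. We prove that nearly linear time suffices when the residual is a sum of a fixed number $s$ of convolution terms of length $\ell$. Toeplitz, Hankel, and robust identification problems have this form with $s=2$. If $R$ bounds the data entries and the norm of some optimal solution, a deterministic algorithm attains the optimal worst-case residual within $\varepsilon$ in $\ell\cdot\mathrm{poly}(s,\log(\ell R/\varepsilon))$ real arithmetic operations. The result follows from a bound for general affine structures, which is linear in the size of a tree carrying the structure and polynomial in its width and height. The bounds are asymptotic, and the powers of the logarithm are large.

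**Key words.** robust least squares, Toeplitz matrices, semidefinite programming, tree decomposition, multipole expansion, robust identification

**AMS subject classifications.** 15B05, 65F20, 65Y20, 90C22, 90C51

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the maximum norm of a vector. Quadratic forms are identified with symmetric matrices, and $Q\ge0$ means that $Q$ is positive semidefinite. The convolution of $f,g\in\mathbf R^\ell$ is $f*g\in\mathbf R^{2\ell-1}$. Logarithms are in base 2, and $\mathrm{poly}(\cdot)$ is a quantity bounded by a universal polynomial in its arguments. An *operation* is an exact arithmetic operation, comparison, or square root of real numbers.

## 1. Introduction.

Consider a system $\mathbf A(\delta)x\simeq\mathbf b(\delta)$ of $n$ equations in $m$ unknowns, where

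$$\mathbf A(\delta)=A_0+\sum_{i=1}^p\delta_iA_i,\qquad \mathbf b(\delta)=b_0+\sum_{i=1}^p\delta_ib_i,$$

and all that is known about $\delta\in\mathbf R^p$ is a bound $\|\delta\|\le\rho$. By scaling, we take $\rho=1$ until section 5. The structured robust least-squares (SRLS) problem is to minimize

$$r_S(x)\triangleq\max_{\|\delta\|\le1}\|\mathbf A(\delta)x-\mathbf b(\delta)\|.\tag{1}$$

El Ghaoui and Lebret [9, Thm. 4.2] proved that this problem is equivalent to a semidefinite program (SDP) with $m+2$ variables and one constraint of order $n+p+1$. Their leading example is the Toeplitz structure that arises in system identification. They left the design of special-purpose methods, in particular for Toeplitz perturbations, to future work [9, sections 4.2 and 8].

When $n,m,p$ are all of order $\ell$, a Toeplitz problem is described by $O(\ell)$ numbers, but the known bounds for solving it are far larger. The general SDP solver of [14] takes about $\ell^{3.5}$ operations. Recent papers improve this exponent [19], or make the iteration count nearly independent of the order of the constraint [20], but they still work with dense matrices of order $\ell$. Interior-point methods designed for Toeplitz and polynomial constraints [2, 11, 18] need about $\sqrt\ell$ iterations, each involving a dense Newton system of order $\ell$; see also [15]. First-order methods for robust problems, such as [4], have cheap iterations, but their iteration bounds are polynomial in $1/\varepsilon$. We know of no earlier bound for Toeplitz SRLS that is subquadratic in $\ell$ and polylogarithmic in $1/\varepsilon$. By contrast, Toeplitz least-squares problems without uncertainty can be solved in nearly linear time [21].

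In this paper, we obtain a nearly linear bound for the robust problem. Call a matrix a *window* if it vanishes outside one contiguous rectangular block, and that block is Toeplitz or Hankel. We say that the structure is *convolutional*, with $s$ terms of length $\ell\ge\max(n,m,p)$, if it is given in the form

$$\mathbf A(\delta)x-\mathbf b(\delta)=\sum_{j=1}^sW_j\big((U_j\delta+a_j)*(V_jx+c_j)\big),\tag{2}$$

where $a_j,c_j\in\mathbf R^\ell$, and $U_j\in\mathbf R^{\ell\times p}$, $V_j\in\mathbf R^{\ell\times m}$, $W_j\in\mathbf R^{n\times(2\ell-1)}$ are windows. No sparsity, bandwidth, or decay is assumed.

Our main result (Theorem 4.2) is that such a problem can be solved within $\varepsilon$ in $\ell\cdot\mathrm{poly}(s,\log(\ell R/\varepsilon))$ operations, where $R$ bounds the data entries and the norm of an optimal solution. For the identification problem of [9], and for Toeplitz systems with all diagonals and right-hand sides perturbed, a suitable $R$ can be read off the data (Corollary 5.1). The cost then does not depend on the condition number of the nominal matrix, and it equals the size of the input up to logarithmic factors.

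The proof does not accelerate the Newton steps for the SDP of [9]. It replaces that SDP, up to a controlled error, by one with $O(\ell)$ constraints of polylogarithmic order (for fixed $s$), coupled along a binary tree. The replacement applies to any affine structure that can be laid out on a tree (Theorem 3.1). A tree with a single node gives back polynomial-time solvability for arbitrary structures.

Several ingredients come from earlier work.

- After a Fourier transform, a Toeplitz matrix has off-diagonal blocks of low numerical rank. This is the basis of the linear solvers in [6, 17, 21]. The expansion we use is that of the multipole method [12].
- Such matrices are embedded in larger sparse systems in [5].
- Keeping interconnection equations implicit, so that a matrix inequality stays sparse, is a device of [3].
- The splitting of sparse matrix inequalities into small ones goes back to [1, 10].
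- Nearly linear-time randomized solvers for programs of small treewidth are due to Dong, Lee, and Ye [8] and, for SDPs, to Gu and Song [13]. We give a short deterministic version suited to our needs.

What is new is the reduction of the dense robust problem to a program of this kind.

Section 2 collects three lemmas. Section 3 treats structures carried by a tree, and section 4 treats convolutional structures. Examples are given in section 5. The tree solver is analyzed in Appendix A.

## 2. Preliminary results.

### 2.1. The semidefinite formulation.

Let $M(x)\triangleq[A_1x-b_1\ \cdots\ A_px-b_p]$.

**LEMMA 2.1** (El Ghaoui and Lebret). *Let $\lambda\ge0$. We have $r_S(x)\le\lambda$ if and only if there is $\tau\in[0,\lambda]$ such that, for all $(\delta_0,\delta,\xi)\in\mathbf R\times\mathbf R^p\times\mathbf R^n$,*

$$(\lambda-\tau)\delta_0^2+\tau\|\delta\|^2+\lambda\|\xi\|^2+2\xi^T\big(\delta_0(A_0x-b_0)+M(x)\delta\big)\ge0.\tag{3}$$

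This is the content of [9, Thms. 4.1 and 4.2]. For $\lambda>0$, substitute $(\lambda^2,\lambda\tau)$ for $(\lambda,\tau)$ in inequality (32) of that paper and apply a diagonal congruence. The case $\lambda=0$ is immediate.

### 2.2. Tree decompositions.

A *tree decomposition* of a finite set of variables is a rooted tree, with at most two children per node, together with a set of variables at each node, called its *bag*. The nodes whose bags contain a given variable must form a nonempty connected set. The *width* is the largest size of a bag. The *height* is the largest number of nodes on a path from the root to a leaf. The *separator* of a nonroot node is the intersection of its bag with that of its parent. A variable that occurs both inside and outside the subtree of $v$ belongs to the separator of $v$.

The next lemma is a form of the decomposition theorem in [1].

**LEMMA 2.2.** *Let $Q=\sum_vQ_v$, where $Q_v$ is a quadratic form in the variables of bag $v$. If $Q\ge0$, there are quadratic forms $P_v$ on the separators, with $P_v=0$ at the root, such that*

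$$S_v\triangleq Q_v-P_v+\sum_{u\text{ child of }v}P_u\ge0\quad\text{for every }v.\tag{4}$$

*If the tree has $K$ nodes and $Q$ and all $Q_v$ have norm at most $C$, then $\|P_v\|\le2KC$.*

*Proof.* Take a nonroot leaf $v$, and let $Q'\ge0$ be the minimum of $Q$ over the variables that occur only in bag $v$. The form $S_v=Q-Q'$ is positive semidefinite. Since the eliminated variables appear only in $Q_v$, the form $S_v$ depends only on bag $v$, and $Q_v-S_v$ depends only on the separator. Add $Q_v-S_v$ to the form at the parent, delete $v$, and repeat. This yields $Q=\sum_vS_v$, with $S_v\ge0$ supported on bag $v$.

Let $P_v$ be the sum of $Q_u-S_u$ over the subtree of $v$, with the original forms $Q_u$. It is also minus the sum over the other nodes, so it is supported on the separator. Identity (4) follows. The norm bound follows from $0\le S_u\le Q$. □

Note that $\sum_vS_v=Q$ for every choice of the $P_v$ in (4).

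### 2.3. Matrix inequalities on a tree.

**LEMMA 2.3.** *Let the coordinates of $y$ have a given tree decomposition with $K$ nodes, width at most $d$, and height $h$. For each node $v$, let $\mathcal F_v(y)$ be a symmetric matrix of order between $1$ and $d$, affine in the variables of bag $v$, with coefficients of absolute value at most $\Gamma$, where $\Gamma\ge2$. Put*

$$\sigma^*\triangleq\min\{\sigma\mid \|y\|_\infty\le1,\ \mathcal F_v(y)+\sigma I\ge0\text{ for all }v\}.$$

*For $0<\varepsilon<1$, a deterministic algorithm finds $y$ and $\sigma\le\sigma^*+\varepsilon$ with $\mathcal F_v(y)+\sigma I\ge0$ for all $v$, in $K\cdot\mathrm{poly}(d,h,\log(K\Gamma/\varepsilon))$ operations. (The output need not satisfy $\|y\|_\infty\le1$.)*

*Proof.* See Appendix A. □

## 3. SRLS on a tree.

In this section, the structure is an arbitrary affine one. We bound the cost of the problem in terms of a sparse description of the residual.

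### 3.1. Problem definition.

A *realization* of the structure consists of three invertible matrices $L_1,L_2,L_3$ and a trilinear form $\Psi$ such that, for all $x$, $\delta$, and $\xi\in\mathbf R^n$,

$$\xi^T(\mathbf A(\delta)x-\mathbf b(\delta))=\Psi(\alpha,\beta,\gamma)\quad\text{when}\quad L_1\alpha=(1,\delta,0),\ \ L_2\beta=(\xi,0),\ \ L_3\gamma=(1,x,0).\tag{5}$$

The rows with zero right-hand side should be thought of as definitions of auxiliary quantities.

A tree decomposition of the coordinates of $(\alpha,\beta,\gamma)$ *carries* the realization if each row of each $L_i$, and each monomial of $\Psi$, is assigned to a node whose bag contains all the coordinates it involves. The realization is *bounded by* $\Gamma\ge2$ if $\|L_i\|$, $\|L_i^{-1}\|$, and the Euclidean norm of the coefficient array of $\Psi$ are at most $\Gamma$. In that case,

$$|\Psi(\alpha,\beta,\gamma)|\le\Gamma^4\|L_1\alpha\|\,\|L_2\beta\|\,\|L_3\gamma\|.\tag{6}$$

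### 3.2. A formulation with small blocks.

Suppose that the tree has $K$ nodes and width $w$. Fix $R\ge1$ and $0<\varepsilon<1$, and set

$$\Theta=\Gamma^4(1+R\sqrt m),\qquad\varepsilon_1=\frac\varepsilon4,\qquad\kappa=\Theta+\frac{\Theta^2}{\varepsilon_1},\qquad\varepsilon_2=\frac{\varepsilon_1}{4Kw\Gamma^4\Theta}.$$

For arbitrary $\alpha,\beta,\gamma$, write

$$L_1\alpha=(\delta_0,\delta,\alpha'),\qquad L_2\beta=(\xi,\beta'),\qquad L_3\gamma=(x_0,x,\gamma').$$

Eliminating the equations $\alpha'=0$, $\beta'=0$ would destroy sparsity, so we penalize them instead. We replace (3) by the following quadratic form in $(\alpha,\beta)$:

$$Q\triangleq(\lambda-\tau)\delta_0^2+\tau\|\delta\|^2+\lambda\|\xi\|^2+\kappa\big(\|\alpha'\|^2+\|\beta'\|^2\big)+2\Psi(\alpha,\beta,\gamma).\tag{7}$$

Each term comes from one row of $L_1$ or $L_2$, or from one monomial of $\Psi$. Collecting the terms assigned to each node gives $Q=\sum_vQ_v$. Here $Q_v$ is a form in the $(\alpha,\beta)$-coordinates of bag $v$. It depends affinely on $\lambda$, $\tau$, and the $\gamma$-coordinates of that bag.

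Define $S_v$ by (4). We consider the following system in $y=(\lambda,\tau,\gamma,(P_v))$ and a tolerance $\sigma$:

$$\begin{gathered}S_v+\sigma I\ge0\ \text{ for all }v,\qquad\tau\ge-\sigma,\qquad\varepsilon_2\lambda\le\sigma,\\|x_0-1|\le\sigma,\qquad\|\gamma'\|_\infty\le\sigma,\qquad\|x\|_\infty\le R+\sigma.\end{gathered}\tag{8}$$

This system has the form required in Lemma 2.3, on the same tree, with $d=O(w^2)$. The new bag at $v$ holds $\lambda$, $\tau$, the $\gamma$-coordinates of the old bag, and the entries of $P_v$ and of the children's $P_u$. The scalar inequalities are appended to the blocks as diagonal entries. Those on $\tau$ and $\lambda$ go in every block, and the others go to the node of the corresponding row of $L_3$. A node has at most $w$ such rows, because they are linearly independent.

### 3.3. Optimizing the worst-case residual.

**THEOREM 3.1.** *Suppose we are given a realization bounded by $\Gamma$ and carried by a tree decomposition with $K$ nodes, width $w$, and height $h$. For $R\ge1$ and $0<\varepsilon<1$, a deterministic algorithm computes $x$ and $\bar\lambda$ such that $\|x\|_\infty\le2R$ and*

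$$r_S(x)\le\bar\lambda\le\min_{\|x'\|_\infty\le R}r_S(x')+\varepsilon,$$

*in $K\cdot\mathrm{poly}(w,h,\log(K\Gamma R/\varepsilon))$ operations.*

*Proof.* We first exhibit a bounded solution of (8) with small $\sigma$. Let $x^\circ$ attain the minimum, and let $\lambda^\circ=r_S(x^\circ)$. By (5) and (6), $\lambda^\circ\le\sqrt2\,\Theta$. Take $\tau^\circ$ from Lemma 2.1, and put

$$\lambda=\lambda^\circ+2\varepsilon_1,\qquad\tau=\tau^\circ+\varepsilon_1,\qquad\gamma=L_3^{-1}(1,x^\circ,0).$$

Use the coordinates $e=(\delta_0,\delta,\xi)$ and $e'=(\alpha',\beta')$. When $e'=0$, (5) and linearity show that $Q$ is the form in (3), so $Q\ge\varepsilon_1\|e\|^2$. By (6), the matrix of $2\Psi(\cdot,\cdot,\gamma)$ in these coordinates has norm at most $\Theta$. Hence, for all $e,e'$,

$$Q\ge\varepsilon_1\|e\|^2-2\Theta\|e\|\|e'\|+(\kappa-\Theta)\|e'\|^2\ge0.$$

We have $0\le\tau\le\lambda\le2\Theta\le\kappa$ and $\Gamma\|\gamma\|\le\Theta$. So, in the coordinates $(\alpha,\beta)$, the forms $Q$ and $Q_v$ have norm at most $2\kappa\Gamma^2$. Lemma 2.2 supplies matrices $P_v$ for which (8) holds with $\sigma=\varepsilon_2(\lambda^\circ+2\varepsilon_1)$ and $\|y\|_\infty\le Y\triangleq4K\kappa\Gamma^2$.

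Now apply Lemma 2.3 in the variables $y/Y$, with accuracy $\varepsilon_1\varepsilon_2$. Since $m\le Kw$, the coefficients and the inverse accuracy are at most $\mathrm{poly}(K,w,\Gamma,R,1/\varepsilon)$. This gives the stated cost. We obtain a new solution of (8), with

$$\sigma\le\varepsilon_2(\lambda^\circ+3\varepsilon_1)\le\bar\sigma\triangleq2\Theta\varepsilon_2.$$

In particular, $\lambda\le\lambda^\circ+3\varepsilon_1$. Let $x$ be read from $L_3\gamma=(x_0,x,\gamma')$. Then $\|x\|_\infty\le2R$ and $\|L_3\gamma-(1,x,0)\|\le\sqrt{Kw}\,\bar\sigma$.

It remains to bound $r_S(x)$. Let $\|\delta\|\le1$ and $\|\xi\|=1$, and put $\alpha=L_1^{-1}(1,\delta,0)$, $\beta=L_2^{-1}(\xi,0)$. Then $\|\alpha\|^2+\|\beta\|^2\le3\Gamma^2$. Summing the matrix inequalities in (8), and using $\tau\ge-\bar\sigma$, we get

$$-3K\Gamma^2\bar\sigma\le Q(\alpha,\beta)\le2\lambda+\bar\sigma+2\Psi(\alpha,\beta,\gamma).$$

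By (5) and (6), $\Psi(\alpha,\beta,\gamma)$ is within $\Gamma^4\sqrt{2Kw}\,\bar\sigma$ of $\xi^T(\mathbf A(\delta)x-\mathbf b(\delta))$. Therefore

$$r_S(x)\le\lambda+\Big(\tfrac12+\tfrac32K\Gamma^2+\Gamma^4\sqrt{2Kw}\Big)\bar\sigma\le\lambda+2Kw\Gamma^4\bar\sigma=\lambda+\varepsilon_1.$$

We return $\bar\lambda=\lambda+\varepsilon_1\le\lambda^\circ+\varepsilon$. □

**REMARK 3.1.** *Every structure has a realization with $L_i=I$ on a single node, of width $n+m+p+2$. In this case the theorem gives a polynomial bound, as in [9], and no speedup.*

## 4. Convolutional SRLS.

In this section, we approximate the structure (2) by one that has a realization of small width.

### 4.1. Passing to the frequency domain.

Let $N$ be the power of two with $2\ell\le N<4\ell$. Pad all vectors with zeros to length $2N$, and all windows to order $2N$. We let $x$, $\delta$, and $\xi$ range over $\mathbf R^{2N}$. The added coordinates have no effect on the residual, so the problem is unchanged.

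Identify $f\in\mathbf R^{2N}$ with the polynomial $f(z)=\sum_{t=0}^{2N-1}f_tz^t$, taken modulo $z^{2N}+1$. The roots of this modulus are the points

$$z_k=\exp\big(\mathrm i\pi(k+\tfrac12)/N\big),\qquad0\le k<N,$$

and their conjugates. By Parseval's identity,

$$f\mapsto\hat f\triangleq N^{-1/2}\big(f(z_k)\big)_{0\le k<N}$$

is a real-linear isometry onto $\mathbf C^N=\mathbf R^{2N}$. This map and its inverse cost $O(N\log N)$ operations by the fast Fourier transform. The convolution of two vectors of length $\ell$ is their product as polynomials. Hence (2) gives

$$\xi^T(\mathbf A(\delta)x-\mathbf b(\delta))=\sqrt N\sum_{j=1}^s\sum_{k=0}^{N-1}\operatorname{Re}\big(\alpha_{jk}\overline{\beta_{jk}}\gamma_{jk}\big),\tag{9}$$

where $\alpha_j,\beta_j,\gamma_j$ are the transforms of $U_j\delta+a_j$, $W_j^T\xi$, and $V_jx+c_j$.

Call *mask* the coordinate projection onto an interval of indices. The transpose of a window is a window. Let $D,D'$ be the masks of the rows and columns of the block of a window. If the block is Toeplitz, with entries $\chi_{i-k}$, or Hankel, with entries $\chi_{i+k}$, the window acts respectively as

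$$f\mapsto D\big(\chi(z)\,(D'f)(z)\big)\qquad\text{or}\qquad f\mapsto D\big(\chi(z)\,(D'f)(1/z)\big),\tag{10}$$

where $\chi(z)=\sum_t\chi_tz^t$. Reduction modulo $z^{2N}+1$ adds no unwanted terms, since any two of the indices $t$ differ by less than $4\ell\le2N$.

After the transform, the middle factor in (10) acts on each frequency separately, by a multiplication and possibly a conjugation. Thus only the masks couple different frequencies.

### 4.2. Compressing a mask.

A *network* is a list of real variables that begins with the inputs, and in which every other variable is defined as a linear combination of earlier ones. Its *depth* is the length of the longest chain of dependencies. A tree decomposition carries the network if the variables of each defining equation lie in one bag. A complex variable counts as two real ones.

Let $\mathcal T$ be the complete binary tree with leaves $0,\dots,N-1$. Let $I_v$ be the interval of leaves below the node $v$.

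**LEMMA 4.1.** *Let $D$ be a mask and $q\ge1$ an integer. There is a network whose input-output map is within $N2^{-q}$, in operator norm, of $\hat f\mapsto\widehat{Df}$. It has depth $O(\log N)$ and coefficients $O(1)$. It is carried by a decomposition on $\mathcal T$ of width $O(q\log^2N)$, in which the input and output of index $k$ occur only in the bag of leaf $k$. It can be built in $N\cdot\mathrm{poly}(q,\log N)$ operations.*

*Proof.* Let $D$ retain the indices $t_1\le t<t_2$. Fourier inversion gives

$$(\widehat{Df})_j=\sum_{k=0}^{N-1}\Big(\Phi(z_j,z_k)\hat f_k+\Phi(z_j,\bar z_k)\overline{\hat f_k}\Big),\qquad\Phi(z,\omega)\triangleq\frac1{2N}\sum_{t=t_1}^{t_2-1}(z/\omega)^t.$$

On the unit circle $|\Phi|\le1$, and for $z\ne\omega$,

$$\Phi(z,\omega)=\big((z/\omega)^{t_1}-(z/\omega)^{t_2}\big)\frac{\omega}{2N(\omega-z)}.\tag{11}$$

We also have

$$2|j-k|/N\le|z_j-z_k|\le\pi|j-k|/N,\qquad|z_j-\bar z_k|\ge|z_j-z_k|.\tag{12}$$

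We keep the terms with $j=k$ exactly. Every other pair satisfies $k\in I_v$, $j\in I_{v'}$ for exactly one nonroot node $v$, with sibling $v'$. Fix $v$. Split $I_{v'}$ into $O(\log N)$ groups, according to which interval $[(5/4)^i,(5/4)^{i+1})$ contains the distance to $I_v$.

In a nonempty group, let $j_*$ be the index nearest to $I_v$, at distance $d_*\ge1$. Put $z_*=z_{j_*}$ and $\varrho=2d_*/N$. Every $j$ in the group has $|j-j_*|\le d_*/4$. By (12), for $z=z_j$ and $\omega\in\{z_k,\bar z_k\}$ with $k\in I_v$,

$$|z-z_*|\le\varrho/2,\qquad|\omega-z_*|\ge\varrho,\qquad|\omega-z|\ge2/N.$$

Substitute in (11) the identity

$$\frac1{\omega-z}=\sum_{i=0}^{q-1}\Big(\frac{z-z_*}{\varrho}\Big)^i\frac{\varrho^i}{(\omega-z_*)^{i+1}}+\Big(\frac{z-z_*}{\omega-z_*}\Big)^q\frac1{\omega-z},$$

and drop the last term. This changes $\Phi$ by at most $2^{-q-1}$. What remains is a sum of $2q$ products of a function of $z$ and a function of $\omega$, all of modulus at most 1.

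Collecting the groups, we approximate $\Phi(z,\omega)$ on the whole sibling block by $\varphi_v(z)^T\psi_v(\omega)$. Both vectors have $O(q\log N)$ entries of modulus at most 1. The error in each $2\times2$ real block $(j,k)$ has norm at most $2^{-q}$, so the total error is at most $N2^{-q}$.

We now build the network. For each nonroot $v$ and each node $u$ in its subtree, introduce a vector $g_{v,u}$ by

$$g_{v,k}=\psi_v(z_k)\hat f_k+\psi_v(\bar z_k)\overline{\hat f_k}\ \text{ at a leaf }k,\qquad g_{v,u}=g_{v,u_1}+g_{v,u_2}\ \text{ if }u\text{ has children }u_1,u_2.$$

The output of index $j$ is the diagonal term plus the sum of $\varphi_v(z_j)^Tg_{v,v}$ over those $v$ with $j\in I_{v'}$.

Place $g_{v,u}$ in the bags of $u$ and of its parent. Place $g_{v,v}$ also in every bag of the subtree of $v'$. Each variable then occupies a connected set of nodes, and each equation lies in a bag. A bag holds $O(\log N)$ of these vectors, which gives the width. The depth, coefficient, and cost bounds are immediate from the formulas. □

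### 4.3. Optimizing the worst-case residual.

We can now prove the main result.

**THEOREM 4.2.** *Let the structure be given in the form (2). Let $R\ge2$ bound the absolute values of all entries of $U_j,V_j,W_j,a_j,c_j$, and let $0<\varepsilon<1$. A deterministic algorithm computes $x\in\mathbf R^m$ and $\bar\lambda$ such that*

$$r_S(x)\le\bar\lambda\le\min_{\|x'\|\le R}r_S(x')+\varepsilon,$$

*in $\ell\cdot\mathrm{poly}(s,\log(\ell R/\varepsilon))$ operations. In particular, if some minimizer of $r_S$ has norm at most $R$, then $r_S(x)$ and $\bar\lambda$ are within $\varepsilon$ of the optimal worst-case residual.*

*Proof.* We work in the variables $\hat x,\hat\delta,\hat\xi$, which is an orthogonal change of coordinates. In (9) and (10), replace every mask by its approximation from Lemma 4.1, with $N2^{-q}\le1$. The resulting expression is linear in $\hat\xi$ and affine in each of $\hat\delta$ and $\hat x$. It therefore defines an SRLS problem, whose worst-case residual we denote by $\tilde r(\hat x)$.

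We first compare $\tilde r$ with $r_S$. The middle factor in (10) has norm at most $4\ell R\le2NR$. So each window and its approximation have norm at most $8NR$, and they differ by at most $6NR\cdot N2^{-q}$. The inner sum in (9) is at most $\|\alpha_j\|\|\beta_j\|\|\gamma_j\|$ in absolute value. Replacing one factor at a time, we find that

$$|\tilde r(\hat x)-r_S(x)|=O(sN^5R^42^{-q})\quad\text{whenever }\|\hat x\|_\infty\le2R.\tag{13}$$

Choose $q=O(\log(s\ell R/\varepsilon))$ so that this error is at most $\varepsilon/3$.

Next we construct a realization of the approximate problem. Chaining two networks from Lemma 4.1, with one equation at each leaf between them, gives a network for an approximate window. In this way we obtain three networks:

- one computes all the $\alpha_j$ from the inputs $(\delta_0,\hat\delta)$, with the constant terms written as $\delta_0\hat a_j$;
- one computes all the $\beta_j$ from $\hat\xi$;
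- one computes all the $\gamma_j$ from $(x_0,\hat x)$, with the constant terms written as $x_0\hat c_j$.

Here $\delta_0$ and $x_0$ are the extra scalar variables of section 3.2. Put them in every bag, and take the union of the bags of all the pieces. Different pieces share only these two variables and variables confined to one leaf. The result is thus a tree decomposition on $\mathcal T$, with

$$K=2N-1,\qquad h=1+\log N,\qquad w=O(sq\log^2N).$$

Let $\alpha,\beta,\gamma$ list all variables of the three networks. Let $L_i=I-B_i$, where $B_i$ holds the coefficients of the defining equations and has zero rows at the inputs. Let $\Psi$ be the right-hand side of (9), whose monomials lie in leaf bags. Then (5) holds for the approximate problem, and the decomposition carries this realization.

The matrices $B_i$ have order at most $Kw$ and entries $O(NR)$. They are nilpotent of index $O(\log N)$, by the depth bound. The finite series $L_i^{-1}=\sum_tB_i^t$ shows that the realization is bounded by some $\Gamma$ with

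$$\log\Gamma=O\big(\log N\cdot\log(NwR)\big).$$

Apply Theorem 3.1 with accuracy $\varepsilon/3$, and call the output $(\hat x,\tilde\lambda)$. Let $x$ consist of the first $m$ entries of the inverse transform of $\hat x$, and let $\bar\lambda=\tilde\lambda+\varepsilon/3$. If $\|x'\|\le R$, then $\|\hat x'\|_\infty\le R$. Two uses of (13) give

$$r_S(x)\le\bar\lambda\le\tilde r(\hat x')+2\varepsilon/3\le r_S(x')+\varepsilon.$$

The cost is that of Theorem 3.1, plus $O(s)$ Fourier transforms and $O(s)$ applications of Lemma 4.1. Each is within the stated bound. □

**REMARK 4.1.** *We count operations in exact arithmetic and make no claim about rounding errors. The powers of the logarithm have not been optimized, and the algorithm is not proposed for practical use in its present form.*

## 5. Examples.

### 5.1. Toeplitz systems and robust identification.

Let $n\ge m$, and let $\mathrm{Toep}(a)$ be the $n\times m$ Toeplitz matrix whose diagonals are listed in $a\in\mathbf R^{n+m-1}$. For $\rho>0$, consider

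$$\min_x\ \max_{\|(\delta',\delta'')\|\le\rho}\ \|\mathrm{Toep}(a+\delta')x-(b+\delta'')\|.\tag{14}$$

The Hankel version is obtained by reversing $x$. The identification problem (48) of [9] is the variant in which $n=m$, $a\in\mathbf R^m$, and $\mathrm{Toep}(a)$ is lower triangular with first column $a$. There $a$ is the measured input, $b$ the measured output, and $x$ the impulse response.

**COROLLARY 5.1.** *For each of these three problems, let $R=2+(\|a\|+\|b\|)/\rho$ and $0<\varepsilon<1$. A vector whose worst-case residual is at most $1+\varepsilon$ times the optimum can be computed deterministically in $n\cdot\mathrm{poly}(\log(nR/\varepsilon))$ operations.*

*Proof.* Divide $a$ and $b$ by $\rho$, so that $\rho=1$. The vector $\mathrm{Toep}(a+\delta')x$ consists of $n$ consecutive entries of $(a+\delta')*x$. The vector $b+\delta''$ is its own convolution with the first unit vector. So (2) holds with $s=2$ and $\ell\le3n$, and the nonzero blocks of the windows are $\pm I$.

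Perturbing the main diagonal by $\pm1$ shows that $r_S(x)\ge\|x\|$. Since $r_S(0)=\|b\|+1$, a minimizer exists and has norm at most $R$. Perturbing $b$ alone shows that the optimum is at least 1. The additive error in Theorem 4.2 therefore bounds the relative error. □

### 5.2. Shared and filtered perturbations.

The same coordinates of $\delta$ may enter several terms of (2). For example, the equation error of an autoregressive model with input $a$ and output $b$ is a segment of

$$(b+\delta'')*(1,x')-(a+\delta')*x'',$$

with unknown $x=(x',x'')$. Here $\delta''$ perturbs both the matrix and the right-hand side, and again $s=2$.

More generally, suppose that $[\mathbf A(\delta)\ \mathbf b(\delta)]$ is partitioned into $s$ Toeplitz or Hankel blocks, each generated by a fixed vector plus a segment of $\delta$. Then (2) holds with one term per block. Taking for $U_j$ a general Toeplitz window allows that segment to pass through a known filter first.

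## 6. Conclusions.

For a fixed number of convolution terms and a Euclidean bound on the perturbation, the polynomial-time result of El Ghaoui and Lebret can be improved to a nearly linear operation count. The dependence on the accuracy, and on the sizes of the data and of the solution, is polylogarithmic. Up to such factors, robustness costs no more than reading the data.

Several related problems are not covered.

- *Componentwise bounds.* Separate bounds on the individual entries of $\delta$ or $x$ are not local in the frequency domain.
- *Multidimensional convolutions.* The rank estimate in Lemma 4.1 uses the fact that the frequencies lie on a curve.
- *Finite precision.* A stable implementation with moderate logarithmic factors remains to be found.

## Appendix A. Proof of Lemma 2.3.

We follow the central path, and rescale a block only after it has moved appreciably. This idea goes back to [16]. Measuring centrality block by block, and storing the iterate implicitly on a tree, are ideas of [7, 8, 13]. In place of the potential functions and random sketches used in those papers, we use a repayment rule and a system of buffers.

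**A.1. Starting point.** Let $\sigma_0=8Kd^2\Gamma$ and $Z_v=(\mathcal F_v(0)+\sigma_0I)^{-1}$. Since $\|\mathcal F_v(0)\|\le d\Gamma$, the eigenvalues of $Z_v$ lie in $[1/(2\sigma_0),2/\sigma_0]$. Hence

$$g_i\triangleq\sum_v\mathbf{Tr}\Big(Z_v\frac{\partial\mathcal F_v}{\partial y_i}\Big)\in[-\tfrac14,\tfrac14],\qquad t_0\triangleq\sum_v\mathbf{Tr}Z_v\ge\frac1{2\sigma_0}.$$

For each $i$, append the diagonal entries $1-(\frac12+g_i)y_i$ and $1+\frac12y_i$ to one block $\mathcal F_v(y)+\sigma I$ whose bag contains $y_i$. Both are positive when $|y_i|\le1$.

From now on, we include $\sigma$ among the coordinates of $y$, put it in every bag, and write $\sigma=c^Ty$. Denote the enlarged blocks by $\mathcal S_v(y)$. Their orders sum to at most $\nu\triangleq3Kd$, and their joint linear part is injective. At $y^0=(0,\sigma_0)$, the choice of the appended entries gives

$$\nabla\sum_v\ln\det\mathcal S_v(y^0)=t_0c.\tag{A.1}$$

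Let $\Lambda=\lceil\log(4\nu\sigma_0/\varepsilon)\rceil$. Let $k$ be the least positive integer with $2^{k-1}\ge1024\,\nu\Lambda^2k^2(h+2)^2$. Set

$$J=2^{k-1},\qquad\mu=\frac\Lambda J,\qquad\eta=\frac1{8k},\qquad\theta=\frac\eta{h+2}.$$

Then

$$16J\mu^2\nu\le\theta^2,\qquad Kh\le J\le K\cdot\mathrm{poly}(d,h,\log(K\Gamma/\varepsilon)).\tag{A.2}$$

**A.2. Steps and refreshes.** Each node has an invertible matrix $C_v$ and two symmetric matrices, an error $E_v$ and a rate $G_v$. Define

$$X_v=C_v^{-1}\mathcal S_v(y)C_v^{-T}-I,$$

and let $\mathcal A_v$ be the linear part of $y\mapsto X_v$, with adjoint $\mathcal A_v^*$. We maintain the identity

$$\sum_v\mathcal A_v^*(I-X_v+E_v)=tc.\tag{A.3}$$

Initially, $y=y^0$, $t=t_0$, $C_v$ is the Cholesky factor of $\mathcal S_v(y^0)$, and $X_v=E_v=G_v=0$. Then (A.3) is (A.1).

The algorithm performs $J$ *steps*. In a step, $\Delta y$ is the minimizer of

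$$2\mu t\,c^T\Delta y+\sum_v\|\mathcal A_v\Delta y+G_v\|_F^2,\tag{A.4}$$

and we set $y\leftarrow y+\Delta y$, $t\leftarrow(1+\mu)t$, and $E_v\leftarrow E_v-G_v$. Thus $X_v$ increases by $H_v\triangleq\mathcal A_v\Delta y$. The optimality condition $\sum_v\mathcal A_v^*(H_v+G_v)=-\mu tc$ shows that (A.3) is preserved.

After a step, some nodes are *refreshed*. To refresh $v$, compute the Cholesky factorization $I+X_v=LL^T$ and the *debt*

$$B=L^T(I-X_v+E_v)L-I-E_v.$$

Then set $C_v\leftarrow C_vL$ and $E_v\leftarrow E_v+B$. This makes $X_v=0$ and preserves (A.3).

The steps since the previous refresh of $v$, or since the start, form an *epoch*. If the epoch had $T$ steps, the debt is repaid during the next $T$ steps: we add $B/T$ to $G_v$ now, and remove it $T$ steps later. Thus $E_v$ is always the sum of the unpaid fractions of the debts of $v$.

We need two facts about debts. First, *a node has at most $k$ unpaid debts at any time.* Indeed, suppose that the debt from the epoch $(j_1,j_2]$ is not fully paid after step $j$. Then $j_2-j_1>j-j_2$, that is, $j-j_1>2(j-j_2)$. So the number $j-j_1\in[1,J]$ is more than twice the corresponding number for any later epoch. There can be at most $1+\log J=k$ such epochs.

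Second, if $\|X_v\|_F\le\eta$ and $\|E_v\|_F\le\eta$ at a refresh, then

$$\|B\|_F\le4\eta\|X_v\|_F.\tag{A.5}$$

To see this, let $L(a)$ be the Cholesky factor of $I+aX_v$, for $0\le a\le1$. The matrix $Y=L(a)^{-1}L'(a)$ is lower triangular, and $Y+Y^T=L(a)^{-1}X_vL(a)^{-T}$. Since $\eta\le1/8$,

$$\|L'(a)\|_F\le\sqrt{9/8}\cdot\tfrac87\cdot\tfrac1{\sqrt2}\|X_v\|_F\le\|X_v\|_F.$$

Hence $\|L-I\|_F\le\|X_v\|_F$. Now

$$B=-(L^TL-I)^2+(L^TE_vL-E_v).$$

As $L^TL$ and $LL^T$ have the same eigenvalues, the first term has Frobenius norm at most $\|X_v\|_F^2$. The second has Frobenius norm at most $3\|X_v\|_F\|E_v\|_F$. This proves (A.5).

**A.3. Implicit execution.** We cannot afford to visit every node at every step. Define the *signal* $z_v$ of a step to be $(1,\mu t)$ at the root. At any other node, it is 1 followed by the restriction of $\Delta y$ to the separator.

Fix the matrices $C_u,G_u$ in the subtree of $v$. Then the increments of all variables in that subtree are linear functions of $z_v$. For the root, this is clear from (A.4). For any other node, the variables of the subtree that are not in the separator occur neither in other blocks nor in $c^Ty$. Their increments therefore minimize the subtree's part of the sum in (A.4), and the minimizer is unique by injectivity.

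Accordingly, we store at $v$:

1. the minimum of that part of the sum, as a quadratic form in $z_v$ (for nonroot $v$);
2. the linear map from $z_v$ to the increments of the variables in bag $v$, which also gives $H_v$ and the children's signals;
3. the quadratic form $\mathcal N_v(z_v)^2\triangleq\sum_u\|H_u\|_F^2$, where $u$ ranges over the subtree of $v$.

These items are computed from $C_v$, $G_v$, and the children's items by a Schur complement, in $\mathrm{poly}(d)$ operations. Note that $\mathcal N_v$ is a seminorm.

Each node also has a *buffer* $\bar z_v$, initially zero, and a delayed copy $\tilde X_v$ of $X_v$. It keeps delayed copies of $E_v$ and of its variables as well. To execute a step, we only add the root signal to the root buffer and update $t$.

To *flush* $v$, apply item 2 to $\bar z_v$, add the results to the delayed copies at $v$ and to the children's buffers, and set $\bar z_v=0$. The first coordinate of $\bar z_v$ counts steps, which allows the copy of $E_v$ to be updated too. To *open* $v$, flush all nodes on the path from the root to $v$, in that order. We change $C_v$ or $G_v$ only just after opening $v$, and we then recompute the stored items along that path.

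These rules preserve the following invariant. Each node $v$ has processed the steps up to some time $j_v$. Its buffer is the sum of its signals over the later steps that its parent has processed (over all later steps so far, for the root). The current matrices $C_u,G_u$ in its subtree are those used in every step after $j_v$. By linearity, every flush is therefore exact. Moreover,

$$\|X_v-\tilde X_v\|_F\le\sum_u\mathcal N_u(\bar z_u),\tag{A.6}$$

where $u$ ranges over the path from the root to $v$.

After each step, we open the nodes at which a debt has just been fully paid, and update their rates. These nodes are found in a table indexed by the step number. We then apply the following rules for as long as possible:

- (a) if $\mathcal N_v(\bar z_v)>\theta$, flush $v$;
- (b) if $\|\tilde X_v\|_F>\theta$, open and refresh $v$.

Only nodes whose buffer or delayed copy has just changed need to be tested. The process stops, because rule (a) increases $j_v$ and rule (b) applies to a node at most once per step. When it stops, (A.6) gives

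$$\|X_v\|_F\le(h+1)\theta\quad\text{for all }v.\tag{A.7}$$

After step $J$, we flush the whole tree from the top down and output $y$.

**A.4. Correctness.** Let $\mathcal E_j$ be the sum of $\|H_v\|_F^2$ over all nodes and over steps $1,\dots,j$. We show by induction on $j$ that $\mathcal E_j\le\theta^2$, and that $\|X_v\|_F$ and $\|E_v\|_F$ are at most $\eta$ throughout the first $j$ steps and the refreshes that follow them. This is clear for $j=0$. Assume it for $j-1$.

In any of the steps $1,\dots,j$, the optimality condition of (A.4) and identity (A.3) give

$$\sum_v\|H_v\|_F^2=-\sum_v\mathbf{Tr}\,H_v\big(G_v+\mu(I-X_v+E_v)\big),$$

with $X_v,E_v$ taken before the step. Since $\|I-X_v+E_v\|\le2$, the Cauchy–Schwarz inequality yields

$$\sum_v\|H_v\|_F^2\le2\sum_v\|G_v\|_F^2+8\mu^2\nu.\tag{A.8}$$

Each $G_v$ is a sum of at most $k$ installments $B/T$, and each installment is used in at most $T$ steps. So the sum of all $\|G_v\|_F^2$ over steps $1,\dots,j$ is at most $k\sum\|B\|_F^2/T$, taken over the debts created before step $j$. At a refresh, $X_v$ is the sum of the $H_v$ over the epoch. By (A.5),

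$$\frac{\|B\|_F^2}T\le\frac{16\eta^2}T\Big\|\sum_{\text{epoch}}H_v\Big\|_F^2\le16\eta^2\sum_{\text{epoch}}\|H_v\|_F^2.$$

The epochs of a node are disjoint. Summing (A.8) and using (A.2), we obtain

$$\mathcal E_j\le32k\eta^2\mathcal E_{j-1}+8J\mu^2\nu\le\tfrac12\theta^2+\tfrac12\theta^2=\theta^2.$$

In particular, $\|H_v\|_F\le\theta$ in step $j$. By (A.7), $\|X_v\|_F\le(h+2)\theta=\eta$ after that step. Every earlier debt has norm at most $4\eta^2$, so $\|E_v\|_F\le4k\eta^2\le\eta$. The refreshes after step $j$ are thus well defined and satisfy (A.5), and the same bound on $E_v$ holds after them. This completes the induction.

The output satisfies $\mathcal S_v(y)=C_v(I+X_v)C_v^T>0$, so it is feasible. Let $y'$ be any point with all $\mathcal S_v(y')\ge0$. Since $I-X_v+E_v>0$, identity (A.3) gives

$$t\,c^T(y-y')\le\sum_v\mathbf{Tr}\,(I-X_v+E_v)(I+X_v)\le2\nu.$$

At the end, $t=(1+\mu)^Jt_0\ge2^\Lambda t_0\ge2\nu/\varepsilon$. Taking for $y'$ a point that attains $\sigma^*$, we conclude that $\sigma\le\sigma^*+\varepsilon$.

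**A.5. Operation count.** Successive uses of rule (a) at a node $v$ process disjoint sets of steps. By the triangle inequality, the sum of $\mathcal N_v(z_v)$ over each such set exceeds $\theta$. Each node lies in at most $h$ subtrees, so the sum of $\mathcal N_v(z_v)^2$ over all nodes and steps is at most $h\mathcal E_J$. By the Cauchy–Schwarz inequality, rule (a) is used at most

$$\theta^{-1}\sqrt{KJh\,\mathcal E_J}\le\sqrt{KJh}\le J$$

times.

Likewise, each use of rule (b) ends an epoch over which the sum of $\|H_v\|_F$ exceeds $\theta$. There are thus at most $\theta^{-1}\sqrt{KJ\mathcal E_J}\le J$ refreshes. Each debt causes at most two openings, and an opening with its updates costs $h\cdot\mathrm{poly}(d)$ operations. The initialization and the final flush cost $K\cdot\mathrm{poly}(d)$. The total is $Jh\cdot\mathrm{poly}(d)$, and (A.2) gives the bound in the lemma. □
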